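# Exact Training of Soft-Margin SVMs in Almost Linear Time with Subexponential Dependence on the Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** A hard-margin support vector machine (SVM) with $n$ examples in $d$ dimensions can be trained exactly in $O(d^2n)+e^{O(\sqrt{d\log d})}$ expected arithmetic operations, whatever the data. For the soft-margin SVM and for least absolute deviations regression, the corresponding known bound is $d^{O(d)}n$. We give a randomized algorithm that solves both problems exactly in $n^{1+o(1)}e^{O(\sqrt{d\log d})}$ expected operations. For every fixed $\epsilon>0$ this is $O(n^{1+\epsilon})+e^{O(\sqrt{d\log d})}$. The bound holds for arbitrary real data and involves no margin, condition number or bit length. It extends to convex piecewise linear losses of a linear predictor, with a convex quadratic regularizer and linear constraints.

## 1 Introduction

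This paper is about computing an exact solution of

$$
\min_{w\in\mathbb R^d}\Big\{F(w):=Q(w)+\sum_{i\in U}|\ell_i(w)|\Big\}\quad\text{subject to}\quad c(w)\ge0\ \text{ for all }c\in C,\tag{1}
$$

where the *loss terms* $\ell_i$ and the *constraints* $c$ are affine functions. We call $(Q,U,C)$ an *instance* and write

$$n=|U|,\qquad m=|C|,\qquad N=\max\{n+m,16\},\qquad D=d+1.$$

We take $d\ge2$ and $n\ge1$, and no $\ell_i$ is identically zero. Two assumptions are made.

**Assumption 1.** $Q(w)=\frac12w^TMw+q^Tw+q_0$, where $M$ is positive semidefinite. The case $M=0$ is allowed.

**Assumption 2.** Some point satisfies all constraints in $C$.

Cost is measured in the arithmetic model. Adding, subtracting, multiplying, dividing or comparing two real numbers takes one operation, and so does drawing a uniform integer from a given range. We seek a bound that depends on $n$, $m$ and $d$ alone. No general position is assumed.

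**Remark 1.** A convex piecewise linear function of one variable is an affine function plus one absolute value per breakpoint. Problem (1) therefore contains the following learning problems, for examples $(a_i,y_i)$.

**Type I Classification.** The soft-margin SVM with penalties $\pi_i>0$ is

$$\min_{v,v_0}\ \tfrac12\|v\|^2+\sum_{i=1}^n\pi_i\max\{0,\,1-y_i(a_i^Tv+v_0)\}.$$

It takes the form (1) with $w=(v,v_0)$, because $\max\{0,z\}=(z+|z|)/2$. An $\ell_1$ penalty adds at most $d$ loss terms.

**Type II Regression.** Least absolute deviations regression has $Q=0$ and $\ell_i(w)=a_i^Tw-y_i$. Quantile regression adds a linear $Q$. Support vector regression has a quadratic $Q$ and two loss terms per example.

***Related Work.*** Megiddo [16] solved linear programming in linear time for fixed $d$. Zemel [24] applied his multidimensional search to least absolute deviations. Megiddo and Tamir [17] applied it to separable quadratic programs with few coupling constraints, which include the dual of the soft-margin SVM. Faster versions of this search have a dimension factor of $3^{O(d^2)}$ [8, 10] or $d^{O(d)}$ [2]. The best earlier bound known to us for Types I and II is thus $d^{O(d)}n$.

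Much more is known when there are only constraints. Clarkson's sampling method [9] combines with the algorithms of Kalai [14], Matoušek, Sharir and Welzl [15] and Gärtner [12]. Together they solve linear programs and hard-margin SVMs in $O(d^2n)+e^{O(\sqrt{d\log d})}$ expected operations.

These methods need the optimum to be determined by about $d$ input items. In (1), deleting any one of the $n$ loss terms can move the optimum. Assadi, Karpov and Zhang [3, footnote 3] point out this obstacle for the soft-margin SVM. The sampling algorithm of Balcázar, Dai and Watanabe [5] has a cost that grows with the number of outliers.

Other algorithms have bounds that depend on the numbers in the input. Bern and Eppstein [6] run the ellipsoid method on a zonotope of dimension $d$. Interior point methods solve dense $\ell_1$ regression in nearly linear time, with logarithmic dependence on accuracy and on the size of the entries [7]. Coordinate methods for the SVM dual converge linearly at a rate governed by a Hoffman constant [22]. Such bounds are not comparable with a bound in $n$ and $d$ alone.

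***Our contributions.*** We show that (1) can be solved with the same subexponential dependence on $d$ as linear programming, and with almost linear dependence on $n$. To our knowledge, no bound of the form $\mathrm{poly}(n)\,2^{o(d)}$ had been given for Type I or Type II.

The main step converts loss terms into constraints. For any $k$ with $kD<n$, we select at most $kD$ loss terms and solve $O(d^4\log N)$ instances that contain only those terms. From their solutions we learn, for at least $k$ terms, a closed side of the hyperplane $\ell_i=0$ that contains the optimum. The step works however ill-conditioned the data are.

Several ingredients come from earlier work.

- Drawing exact conclusions from approximate solutions is Tardos's idea [21]. Relaxing one bound of a variable, rather than fixing the variable, appears in Fujishige's dual version [11].
- Terms of known or predicted sign are merged into a linear function in [19, 20].
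- Our selection rule peels barycentric spanners [4], in the way that coresets are peeled in [1].
- We search a zonotope, as in [6]. For this we use the cutting-plane method of Yamnitsky and Levin [23], with a certificate in the sense of [18].

## 2 Sampling Algorithms and Sign Fixing

Sampling can reduce the number of constraints to $6d^2$ (Lemma 6), but it does not apply to loss terms. We use two operations to remove those.

The first is *fixing*. Suppose we know signs $\sigma_i\in\{\pm1\}$, for $i\in I\subseteq U$, such that $\sigma_i\ell_i\ge0$ at the optimum. We then pass to the instance

$$
\Big(Q+\sum_{i\in I}\sigma_i\ell_i,\quad U\setminus I,\quad C\cup\{\sigma_i\ell_i:i\in I\}\Big).\tag{2}
$$

Its objective agrees with $F$ on its feasible set, and that set still contains the optimum. Because the new constraints are kept, we never need to decide whether $\ell_i$ vanishes at the optimum.

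The second is *linearizing*. For a partition $U=H\cup L$ and $\alpha\in[-1,1]^L$, we form the instance

$$
\Big(Q+\sum_{i\in L}\alpha_i\ell_i,\quad H,\quad C\Big).\tag{3}
$$

Its objective $F_\alpha$ satisfies $F_\alpha\le F$ everywhere. We solve instances of the form (3) in order to discover signs for (2).

An instance may be unbounded or have many minimizers. We handle both cases with a formal parameter $\eta$. For $\eta>0$, the function

$$F^\eta(w)=F(w)+\tfrac\eta2\|w\|^2$$

has a unique feasible minimizer. A **solution** of an instance is a vector of rational functions of $\eta$ that equals this minimizer for all sufficiently small $\eta>0$. Rational functions are compared by their values as $\eta\downarrow0$, which amounts to inspecting lowest-order coefficients.

The data of every instance below are real numbers that do not depend on $\eta$. Solutions are created only in the base case, where they have degree $\mathrm{poly}(d)$, and they are passed upward unchanged. Evaluating an affine function at a solution, or comparing two such values, therefore costs $\mathrm{poly}(d)$ operations.

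Algorithm 1 has an integer parameter $J\ge1$, the recursion depth. Put $b=\lceil n^{1/J}\rceil$. A call at level $j$ has at most $Db^j$ loss terms.

> **Algorithm 1** (Sign-fixing recursion)
>
> **Main.** Compute $w(\eta)=\mathrm{Solve}_J(Q,U,C)$. Output $\lim_{\eta\downarrow0}w(\eta)$ if it is finite. Otherwise report that there is no minimizer.
>
> $\mathrm{Solve}_j(Q,U,C)$**.** Run the sampling method of Lemma 6, and solve each sampled instance by $\mathrm{Core}_j$.
>
> $\mathrm{Core}_j(Q,U,C)$**.**
> 1. If $j=0$, solve the instance by Lemma 7 and return.
> 2. Set $k=b^{j-1}$.
> 3. While $|U|>kD$, run Algorithm 2, using $\mathrm{Solve}_{j-1}$ for its subproblems. If it returns a solution, return that solution. If it returns $(I,\sigma)$, replace the instance by (2).
> 4. Return $\mathrm{Solve}_{j-1}(Q,U,C)$.

Algorithm 2 finds the signs. Its three subroutines are stated in Appendix A, which also defines *valid* and *working* cuts. Put

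$$\kappa=2^{D\lceil\log_2N\rceil},\qquad T(p,R,W)=32p^3\big\lceil\log_2(192p^4RW)\big\rceil .$$

> **Algorithm 2** (Fixing $k$ signs of $(Q,U,C)$, where $kD<|U|$)
>
> 1. Compute the layers $B_1,\dots,B_{k+1}$ of Lemma 1. Set $H=B_1\cup\dots\cup B_k$ and $L=U\setminus H$.
> 2. Set $p=|B_{k+1}|$ and $r(w)=(\ell_i(w))_{i\in B_{k+1}}\in\mathbb R^p$. For $i\in L$ compute $\lambda_i\in\mathbb R^p$ with $\ell_i=\lambda_i^Tr$. Let
> $$Z=\Big\{\sum_{i\in L}\alpha_i\lambda_i:\alpha\in[-1,1]^L\Big\}.$$
> 3. Set $R=N\kappa$, $W=4pR\kappa$, $T=T(p,R,W)$ and $\delta=1/(2\kappa T)$.
> 4. Run the method of Lemma 2 with $X=Z$ and parameters $R,W$. Answer each query $g_t$ as follows.
>    - (a) Apply Lemma 3 to $g_t$ with tolerance $\delta$. If it returns $u$, answer with the valid cut $g\mapsto u^T(g_t-g)$.
>    - (b) Otherwise it returns $\alpha_t$. Compute the solution $w_t$ of (3) for $\alpha=\alpha_t$. If $r(w_t)$ is identically zero in $\eta$, stop and return $w_t$.
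>    - (c) If it is not, set $s_t=\|r(w_t)\|_\infty$ and $\rho_t=\lim_{\eta\downarrow0}r(w_t)/s_t$. Answer with the working cut $g\mapsto\rho_t^T(g-g_t)/(2pR)$.
> 5. Let $t^\circ$ index a working cut of largest weight. Return
> $$I=\{i\in H:|\ell_i(w_{t^\circ})|\ge s_{t^\circ}/\kappa\},\qquad\sigma_i=\operatorname{sign}\ell_i(w_{t^\circ}).$$

At every point $w$, each of the first $k$ layers contains a term of size at least $\|r(w)\|_\infty/\kappa$. Step 4 finds a linearization whose error is small on that scale, so all such terms have correct signs. Only relative accuracy is needed. This is why the number of steps does not depend on the data.

## 3 Complexity Result

We state the bound for an arbitrary depth and then tune the depth. The proofs are in Appendix B.

**Theorem 1.** *There is an absolute constant $c_0$ such that the following holds under Assumptions 1 and 2, for every integer $J\ge1$. Algorithm 1 outputs the minimizer of (1) of least Euclidean norm, or correctly reports that no minimizer exists. It never errs, and its expected number of operations is at most*

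$$
(d\log N)^{c_0J}\;n\,\Big(n^{1/J}+e^{c_0\sqrt{d\log d}}\Big)+(d\log N)^{c_0}\,m.\tag{4}
$$

**Remark 2.** A system $\ell_i\ge0$, $i\in U$, is feasible exactly when $\sum_i(|\ell_i|-\ell_i)$ has minimum zero. Assumption 2 can therefore be tested by the algorithm itself. Problem (1) also contains linear feasibility even when $C$ is empty. Replacing the last factor in $\mathrm{poly}(n)\,e^{O(\sqrt{d\log d})}$ by $e^{o(\sqrt{d\log d})}$ would thus improve the bound for linear programming as well.

**Corollary 2.** *With $J=\big\lceil\sqrt{\log N/\log(d\log N)}\,\big\rceil$, the expected number of operations is*

$$
N\exp\Big(O\big(\sqrt{d\log d}+\sqrt{\log N\log\log N}\big)\Big).\tag{5}
$$

*In particular, it is:*

1. *$N\,e^{O(\sqrt{d\log d})}$ when $N\le2^{O(d)}$;*
2. *$O(N^{1+\epsilon})+e^{O(\sqrt{d\log d})}$ for all $N$ and $d$ and each fixed $\epsilon>0$, with constants depending on $\epsilon$;*
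3. *$N^{1+o(1)}$ when $d=o(\log^2N/\log\log N)$, and polynomial in $N$ when $d=O(\log^2N/\log\log N)$.*

The earlier bound $d^{O(d)}n$ is polynomial only up to $d=O(\log n/\log\log n)$. For $n=d^3$, for example, it gives $e^{O(d\log d)}$, while (5) gives $e^{O(\sqrt{d\log d})}$.

## 4 Conclusion

Soft-margin SVMs, least absolute deviations and quantile regression can be solved exactly within the bound known for linear programming, up to a factor $n^\epsilon$ and the constant in the exponent. Their loss terms can be turned into constraints in large batches, at a cost that does not depend on conditioning.

The bound is almost linear in $n$, not linear, so for constant $d$ the earlier algorithms remain asymptotically faster. We do not know whether $\mathrm{poly}(d)\,n+e^{O(\sqrt{d\log d})}$ is attainable. The result counts arithmetic operations. We make no claim about the bit lengths of intermediate numbers or about practical speed.

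## A Technical Results

The first three lemmas supply the subroutines of Algorithm 2. They involve only real numbers.

**Lemma 1 (Layers).** *Let $kD<|U|\le N$. In $O(|U|D^3\log N)$ operations one can find disjoint nonempty sets $B_1,\dots,B_{k+1}\subseteq U$ such that, for each $j$:*

- *the affine functions indexed by $B_j$ are linearly independent, so $|B_j|\le D$;*
- *every $\ell_i$ with $i\notin B_1\cup\dots\cup B_{j-1}$ is a linear combination of them whose coefficient vector has $\ell_1$ norm at most $\kappa$.*

**Lemma 2 (Cutting planes with a certificate).** *Let $R,W\ge1$ and $[-1,1]^p\subseteq X\subseteq[-R,R]^p$. Suppose an oracle answers each query $y\in\mathbb R^p$ with an affine function $h$ such that $h(y)=0$. Each answer is marked as one of two kinds:*

- *valid: $h$ is nonconstant and $h\ge0$ on $X$;*
- *working: $|h|\le1$ on $X$.*

*With at most $T=T(p,R,W)$ queries and $\mathrm{poly}(p,T)$ further operations, one can assign weights $\mu_t\ge0$ to the working answers $h_t$ so that*

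$$\sum_t\mu_th_t\le1\ \text{ on }X,\qquad\max_t\mu_t\ge W.$$

**Lemma 3 (Zonotope test).** *Let $Z=\{\sum_{i\in L}\alpha_i\lambda_i:\alpha\in[-1,1]^L\}\subseteq[-R,R]^p$, where $R\ge1$. Given $g\in\mathbb R^p$ and $\delta\in(0,1]$, one can find one of the following in $|L|\,\mathrm{poly}(p,\log(2R/\delta))$ operations:*

- *a vector $u$ with $u^Tg>\max_{z\in Z}u^Tz$;*
- *a vector $\alpha\in[-1,1]^L$ with $\|g-\sum_i\alpha_i\lambda_i\|_1\le\delta$. In this case also $\|g\|_\infty\le R$.*

The next inequality bounds the sign errors on $H$ by the linearization error on $L$. It contains no data-dependent constant.

**Lemma 4 (Sign error bound).** *Fix $\eta>0$ and let $w^*$ be the feasible minimizer of $F^\eta$. There is $\alpha^*\in[-1,1]^U$, with $\alpha_i^*=\operatorname{sign}\ell_i(w^*)$ whenever $\ell_i(w^*)\ne0$, that has the following property. For every partition $U=H\cup L$ and every $\alpha\in[-1,1]^L$, the feasible minimizer $w$ of $F_\alpha^\eta$ satisfies*

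$$
0\le\sum_{i\in H}\big(|\ell_i(w)|-\alpha_i^*\ell_i(w)\big)\le\sum_{i\in L}(\alpha_i^*-\alpha_i)\,\ell_i(w).\tag{6}
$$

Together, Lemmas 1–4 give the main step.

**Lemma 5 (Sign fixing).** *Let $kD<|U|\le N$. Algorithm 2 solves $O(d^4\log N)$ instances, each with at most $kD$ loss terms and with constraint set $C$. It uses $|U|\,\mathrm{poly}(d,\log N)$ further operations. It returns one of the following:*

- *a solution of $(Q,U,C)$;*
- *a pair $(I,\sigma)$ with $|I|\ge k$, such that (2) is feasible and has the same regularized minimizer as $(Q,U,C)$ for all sufficiently small $\eta$.*

The last two lemmas are the methods of Clarkson [9] and of [12, 15]. We prove them in order to cover loss terms, degeneracy and the parameter $\eta$.

**Lemma 6 (Sampling constraints).** *Suppose that each instance $(Q,U,S)$ with $S\subseteq C$ and $|S|\le6d^2$ can be solved in at most $A$ expected operations, where $A\ge1$. Then $(Q,U,C)$ can be solved in $\mathrm{poly}(d,\log(|C|+2))\,(A+|C|)$ expected operations.*

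**Lemma 7 (Small instances).** *An instance with at most $D$ loss terms and at most $6d^2$ constraints has a solution of degree $\mathrm{poly}(d)$. It can be computed in $e^{O(\sqrt{d\log d})}$ expected operations.*

Apart from textbook convexity, the only result used without proof is the following.

**Theorem 3 (Gärtner [12]).** *Let $\prec$ be a total order on the subsets of a $K$-element set. Suppose that an oracle, given $S\subseteq G$, either reports that $S$ is the first subset of $G$ in this order or returns $S'\subseteq G$ with $S'\prec S$. Then a randomized algorithm finds the first subset overall with $e^{O(\sqrt K)}$ expected oracle calls and other operations.*

## B Proofs

### B.1 Proof of Lemma 1

Identify affine functions with vectors in $\mathbb R^D$. We first describe a selection rule for a list of at most $2D$ vectors.

Start with each residual equal to its vector, and process the coordinates in order. If some residual is nonzero in the current coordinate, choose as pivot a residual whose entry there is largest in absolute value. Subtract a multiple of it from every residual, including itself, to clear that coordinate. All multipliers lie in $[-1,1]$, and all residuals end at zero.

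Let $v_1,\dots,v_p$ be the pivot residuals, and select the corresponding original vectors $b_1,\dots,b_p$. The $v_j$ are in echelon form, and

$$v_j=b_j-\sum_{i<j}\theta_{ji}v_i,\qquad|\theta_{ji}|\le1.$$

So the $b_j$ are linearly independent. By induction, $v_j$ is a combination of them with coefficient $\ell_1$ norm at most $2^{j-1}$. Every listed vector equals $\sum_j\theta_jv_j$ with $|\theta_j|\le1$, so its coefficient norm is at most $2^D$. The rule costs $O(D^3)$ operations.

Now place the loss terms at the leaves of a binary tree of depth at most $\lceil\log_2N\rceil$. At each internal node, apply the rule to the vectors held by its two children and store the selection. Coefficient norms multiply by at most $2^D$ per level. Hence every leaf is a combination of the root's vectors with coefficient norm at most $\kappa$.

Let $B_1$ be the root's set. Delete those leaves, recompute their ancestors, let $B_2$ be the new root's set, and continue. The first $k$ rounds delete at most $kD<|U|$ leaves. Since all loss terms are nonzero, all $k+1$ sets are nonempty.

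Building the tree costs $O(|U|D^3)$ and each round costs $O(D^4\log N)$. This gives the stated total. ∎

### B.2 Proof of Lemma 2

If a working answer is identically zero, give it weight $W$, give all others weight zero, and stop. We may therefore assume that every answer is nonzero.

We maintain a basis $f_0,\dots,f_p$ of the affine functions on $\mathbb R^p$, together with numbers $\mu_{jt}\ge0$, such that

$$
\sum_jf_j\equiv1,\qquad f_j=\nu_j+\sum_t\mu_{jt}h_t,\qquad\nu_j\ge0\text{ on }X.\tag{7}
$$

Here $t$ ranges over the working answers so far. Initially $f_j(y)=(y_j+R)/(2pR)$ for $j\ge1$, and $f_0=1-\sum_{j\ge1}f_j$. These functions are nonnegative on $X$. Let $\Delta$ be the absolute determinant of the coefficient matrix of the $f_j$. Initially $\Delta=(2pR)^{-p}$.

*One step.* Query the unique point where every $f_j$ equals $1/(p+1)$. Write the answer as $h=\sum_j\gamma_jf_j$. Then $\sum_j\gamma_j=0$ and $\gamma\ne0$. For the update, rescale $h$ by a positive number so that its largest coefficient is $\gamma_e=1$. It follows that

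$$|\gamma_j|\le p,\qquad\sum_j|\gamma_j|\le2p,\qquad\sum_j\gamma_j^2\le2p^2.$$

With $\tau=1/(4p^2)$, set

$$f_j'=(1-\tau\gamma_j)f_j\quad(j\ne e),\qquad f_e'=(1-\tau)f_e+\tau h.$$

These functions sum to $1$, and all the multipliers are nonnegative. So (7) is preserved: a valid answer is absorbed into $\nu_e$, and a working answer receives a new weight.

The matrix taking $f$ to $f'$ is diagonal outside row $e$, and its $(e,e)$ entry is $1$. We have $\sum_{j\ne e}\gamma_j=-1$, and $\ln(1+z)\ge z-z^2$ for $|z|\le1/2$. Therefore

$$\frac{\Delta'}{\Delta}=\prod_{j\ne e}(1-\tau\gamma_j)\ge\exp(\tau-2p^2\tau^2)=\exp\Big(\frac1{8p^2}\Big).$$

In particular the new functions are again a basis.

*The weights.* After $T$ steps put $\mu_t=\sum_j\mu_{jt}$ and $\Lambda=\sum_t\mu_t$. By (7), on $X$,

$$\sum_t\mu_th_t=1-\sum_j\nu_j\le1.$$

Since $|h_t|\le1$ on $X$, the same identity gives $0\le\nu_j\le1+\Lambda$. Hence $|f_j|\le1+2\Lambda$ on $X$.

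The maximum of $|f_j|$ on $[-1,1]^p\subseteq X$ is the $\ell_1$ norm of its coefficient vector. Hadamard's inequality gives $\Delta\le(1+2\Lambda)^{p+1}$. Combining this with $\Delta\ge(2pR)^{-p}e^{T/(8p^2)}$, we obtain

$$1+2\Lambda\ge\frac{e^{T/(16p^3)}}{2pR}.$$

Let $z=T/(32p^3)$, so that $e^z\ge192p^4RW$. Then $e^{2z}\ge ze^z\ge6pRWT$, and so $1+2\Lambda\ge3WT$. This gives $\Lambda\ge WT$, and one of the at most $T$ weights is at least $W$.

Each step takes $O(p^3+pT)$ operations. ∎

### B.3 Proof of Lemma 3

If $\|g\|_\infty>R$, a signed coordinate vector serves as $u$. Otherwise apply Lemma 2 to $X=[-1,1]^p$, with outer radius $1$ and weight target $4pR/\delta$.

If a query $y$ has $|y_j|>1$ for some $j$, answer with the valid cut $y'\mapsto\operatorname{sign}(y_j)(y_j-y'_j)$.

For a query $y_t\in X$, set

$$\alpha_{t,i}=\operatorname{sign}(\lambda_i^Ty_t),\qquad z_t=\sum_i\alpha_{t,i}\lambda_i.$$

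The point $z_t$ maximizes $y_t^Tz$ over $Z$. If $y_t^T(g-z_t)>0$, stop and return $u=y_t$. Otherwise answer with

$$h_t(y')=\frac{(g-z_t)^T(y'-y_t)}{4pR}.$$

This is a working cut, because $\|g-z_t\|_1\le2pR$.

Suppose the method finishes without returning $u$. Put $\xi_t=\mu_t/\sum_{t'}\mu_{t'}$, $\alpha=\sum_t\xi_t\alpha_t$ and $z=\sum_t\xi_tz_t=\sum_i\alpha_i\lambda_i$. Since $y_t^T(g-z_t)\le0$, every $y'\in X$ satisfies

$$(g-z)^Ty'\le\sum_t\xi_t(g-z_t)^T(y'-y_t)\le\frac{4pR}{\sum_t\mu_t}\le\delta.$$

Maximizing over $y'$ gives $\|g-z\|_1\le\delta$. Each query is answered in $O(p|L|)$ operations. ∎

### B.4 Proof of Lemma 4

Write $Q^\eta=Q+\frac\eta2\|\cdot\|^2$. By optimality, $F^\eta$ has a subgradient at $w^*$ whose inner product with $w'-w^*$ is nonnegative for every feasible $w'$. This subgradient has the form

$$\nabla Q^\eta(w^*)+\sum_{i\in U}\alpha_i^*\nabla\ell_i,$$

with $\alpha^*$ as in the statement. Hence $w^*$ minimizes the convex function $\Phi=Q^\eta+\sum_{i\in U}\alpha_i^*\ell_i$ over the feasible set. Also $\Phi(w^*)=F^\eta(w^*)$. It follows that

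$$F_\alpha^\eta(w)\le F_\alpha^\eta(w^*)\le F^\eta(w^*)=\Phi(w^*)\le\Phi(w).$$

Cancelling $Q^\eta(w)$ from the two ends gives the right inequality in (6). The left inequality holds term by term, because $|\alpha_i^*|\le1$. ∎

### B.5 Proof of Lemma 5

*The subroutines apply.* The set $L$ contains $B_{k+1}$, whose vectors $\lambda_i$ are the coordinate vectors. Thus $[-1,1]^p\subseteq Z$. By Lemma 1, $\|\lambda_i\|_1\le\kappa$ for every $i\in L$, so $Z\subseteq[-R,R]^p$.

The cut in Step 4(a) vanishes at $g_t$ and is positive on $Z$, so it is valid. In Step 4(c), the vector $r(w_t)/s_t$ is bounded and rational in $\eta$ for small $\eta$. Its limit $\rho_t$ therefore exists, and $\|\rho_t\|_\infty=1$. Since $\|g-g_t\|_1\le2pR$ for $g\in Z$, that cut is working.

*Cost.* We have $p\le D$ and $\log(RW)=O(d\log N)$, so $T=O(d^4\log N)$. Each query solves at most one instance (3), and $|H|\le kD$. The bound on the remaining operations follows from Lemmas 1–3.

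*Early return.* If $r(w_t)\equiv0$, then all terms in $L$ vanish at $w_t$. For small $\eta$ and every feasible $w$,

$$F^\eta(w_t)=F^\eta_{\alpha_t}(w_t)\le F^\eta_{\alpha_t}(w)\le F^\eta(w).$$

So $w_t$ is a solution of $(Q,U,C)$.

*The signs are correct.* Suppose Step 5 is reached. Sums over $t$ below range over the working cuts. Put

$$\xi_t=\mu_t/\mu_{t^\circ}\in[0,1],\qquad z_t=\sum_{i\in L}\alpha_{t,i}\lambda_i.$$

We know that $\mu_{t^\circ}\ge W$ and $\|g_t-z_t\|_1\le\delta$. By Lemma 2, every $g\in Z$ satisfies

$$\sum_t\xi_t\,\rho_t^T(g-z_t)\le\frac{2pR}{W}+T\delta=\frac1\kappa.$$

The set $Z$ is bounded, and $r(w_t)/s_t\to\rho_t$. So for all sufficiently small $\eta$,

$$
\sum_t\frac{\xi_t}{s_t}\,r(w_t)^T(g-z_t)<\frac2\kappa\qquad\text{for all }g\in Z.\tag{8}
$$

Fix such an $\eta$, small enough that each $w_t$ is the corresponding minimizer and the comparisons in Step 5 hold numerically. Take $w^*$ and $\alpha^*$ from Lemma 4, and substitute $g=\sum_{i\in L}\alpha_i^*\lambda_i\in Z$ in (8). For this $g$,

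$$r(w_t)^T(g-z_t)=\sum_{i\in L}(\alpha_i^*-\alpha_{t,i})\,\ell_i(w_t).$$

This is the right side of (6), so every summand in (8) is nonnegative. Keep only the summand $t^\circ$, for which $\xi_{t^\circ}=1$, and apply (6) again:

$$
\sum_{i\in H}\big(|\ell_i(w_{t^\circ})|-\alpha_i^*\ell_i(w_{t^\circ})\big)<\frac{2s_{t^\circ}}{\kappa}.\tag{9}
$$

Suppose that $\sigma_i\ell_i(w^*)<0$ for some $i\in I$. Then $\alpha_i^*=-\sigma_i$, so term $i$ of (9) equals $2|\ell_i(w_{t^\circ})|\ge2s_{t^\circ}/\kappa$. All other terms are nonnegative, which contradicts (9).

Hence $w^*$ is feasible for (2). The feasible set of (2) lies inside the original one, and the two objectives agree on it. So $w^*$ is also the regularized minimizer of (2).

*There are at least $k$ signs.* Some $i_0\in B_{k+1}$ has $|\ell_{i_0}(w_{t^\circ})|=s_{t^\circ}$. For each $j\le k$, Lemma 1 expresses $\ell_{i_0}$ through $B_j$, and so

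$$s_{t^\circ}\le\kappa\max_{i\in B_j}|\ell_i(w_{t^\circ})|.$$

Thus $I$ meets each of the disjoint sets $B_1,\dots,B_k$. ∎

### B.6 Proof of Lemma 6

For fixed $Q$, $U$ and $\eta>0$, let $w_G$ and $v(G)$ denote the minimizer and minimum of $F^\eta$ under a constraint set $G\subseteq C$. Two facts are used here and in the next proof.

- **(F1)** Every $G$ has a *basis*, meaning a subset of at most $d$ constraints with the same minimizer. Indeed, some subgradient at $w_G$ lies in the cone spanned by the gradients of the active constraints. By Carathéodory's theorem, $d$ of them suffice.
- **(F2)** If $S\subseteq G$ and $v(S)=v(G)$, then $w_S=w_G$. This follows from uniqueness of the minimizer.

If $|C|\le6d^2$, solve the instance directly. Otherwise give every constraint weight $1$ and repeat the following.

1. Draw $6d^2$ constraints independently, with probability proportional to weight, and solve the sampled instance.
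2. If its solution violates no constraint of $C$, return it.
3. If the violated constraints carry at most a fraction $1/(3d)$ of the total weight, double their weights.

A returned vector minimizes a relaxation and is feasible for all small $\eta$, so it is a solution. To count iterations, fix one $\eta$ so small that, for each of the finitely many possible samples, the solution and all comparisons hold numerically.

Consider $6d^2+1$ independent draws, and choose at most $d$ of them that form a basis. A draw that is violated by the minimizer of the others must be among those chosen. By symmetry, the expected violated fraction of the weight is at most $d/(6d^2+1)$. By Markov's inequality, each iteration stops or doubles with probability at least $1/2$.

Let $B$ be a basis of $C$. If the sampled minimizer $w_S$ satisfies $B$, then $v(S)\ge v(B)=v(C)$, so $w_S=w_C$ by (F2). Every doubling therefore includes a member of $B$. After $s$ doublings,

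$$2^{s/d}\le\text{total weight}\le|C|\,e^{s/(3d)}.$$

This gives $s\le3d\ln|C|$. The expected number of iterations is $O(d\log|C|)$. Conditionally on the past, each costs at most $A+|C|\,\mathrm{poly}(d)$ expected operations. ∎

### B.7 Proof of Lemma 7

**Step 1: at most $2d$ constraints.** Introduce a variable $x_i$ for each loss term and put $z=(w,x)$. The regularized problem is to minimize

$$f(z)=Q^\eta(w)+\sum_ix_i$$

subject to $C$ and $x_i\ge\pm\ell_i(w)$. Write these $K=O(d)$ inequalities as $e_j(z)\ge0$. For $\zeta>0$ define the penalized function

$$f_\zeta(z)=f(z)+\frac\zeta2\|x\|^2+\max_{y\ge0}\Big\{-\sum_jy_je_j(z)-\frac\zeta2\|y\|^2\Big\}.$$

Let $z^*=(w^*,x^*)$ be the constrained minimizer of $f$, with multipliers $y^*\ge0$. For every $z$,

$$f(z)\ge f(z^*)+\sum_jy_j^*e_j(z)+\frac\eta2\|w-w^*\|^2.$$

Taking $y=y^*$ in the definition of $f_\zeta$ gives

$$f_\zeta(z)\ge f(z^*)+\frac\eta2\|w-w^*\|^2-\frac\zeta2\|y^*\|^2.$$

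Also $f_\zeta(z^*)=f(z^*)+\frac\zeta2\|x^*\|^2$. So the unconstrained minimizer $(w_\zeta,x_\zeta)$ of $f_\zeta$ satisfies

$$
\eta\|w_\zeta-w^*\|^2\le\zeta\big(\|x^*\|^2+\|y^*\|^2\big).\tag{10}
$$

The expression defining $f_\zeta$ is strongly convex in $z$ and strongly concave in $y$. Exchange the minimum and maximum, and eliminate $z$. What remains is to minimize a strictly convex quadratic $\psi(y)$ over $y\ge0$. The minimizer of $f_\zeta$ is recovered from $y$ by a linear solve.

For $S\subseteq\{1,\dots,K\}$, let $y^S$ minimize $\psi$ among all vectors supported in $S$, without sign restrictions. Call $S$ *good* if $y^S>0$ on $S$. The empty set is good. Order the good sets by increasing $\psi(y^S)$, break ties arbitrarily, and put all other sets last. By strict convexity, the first subset of $G$ is the support of the minimizer of $\psi$ over nonnegative vectors supported in $G$.

The oracle of Theorem 3 is the usual active-set step [13]. Given $S\subseteq G$, it acts as follows.

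- If $S$ is not good, return $\emptyset$.
- If $S$ is good and $\partial_j\psi(y^S)\ge0$ for all $j\in G\setminus S$, report that $S$ is first.
- Otherwise choose $j\in G\setminus S$ with $\partial_j\psi(y^S)<0$. Increase $y_j$ from zero while keeping the partial derivatives in $S$ equal to zero. Whenever a coordinate in $S$ is about to become negative, remove it from $S$ and hold it at zero. Stop when $\partial_j\psi=0$, and return the support of the current point.

In the last case, $\psi$ decreases strictly along the path. On each linear piece $\partial_j\psi$ increases at a positive rate, namely a Schur complement of the Hessian. There are at most $K$ removals, so the path ends. The final point is nonnegative and has zero partial derivatives on its support. That support is therefore good and precedes the set we started from.

We run this procedure with $\eta$ and $\zeta$ formal. Comparisons are decided for small $\eta$ and, given $\eta$, for sufficiently small $\zeta$. Only finitely many comparisons can occur, so the run agrees with a numerical run for such values.

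Each linear piece above is given by a linear system of size $O(d)$ in the original data, and each breakpoint is a ratio of two of its coefficients. All quantities are thus rational functions of $(\eta,\zeta)$ of degree $\mathrm{poly}(d)$. They can be computed in $\mathrm{poly}(d)$ operations by Cramer's rule and interpolation.

Theorem 3 yields $w_\zeta$ in $e^{O(\sqrt d)}$ expected operations. By (10), its limit as $\zeta\downarrow0$ is the required solution. This limit is read from the lowest-order coefficients in $\zeta$, and it has degree $\mathrm{poly}(d)$ in $\eta$.

Finally, delete constraints one at a time for as long as some deletion leaves the solution unchanged. By (F1), this produces a basis after $O(d^2)$ further solves.

**Step 2: at most $6d^2$ constraints.** We use the recursion of [15]. The procedure $\mathrm{Basis}(G,B)$ takes $B\subseteq G$ with $|B|\le d$, and returns a basis of $G$ together with its solution.

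1. If $|G|\le2d$, use Step 1.
2. Otherwise choose $c\in G\setminus B$ uniformly and compute $B'=\mathrm{Basis}(G\setminus\{c\},B)$.
3. If $w_{B'}$ satisfies $c$, return $B'$.
4. Otherwise compute a basis $B''$ of $B'\cup\{c\}$ by Step 1, and return $\mathrm{Basis}(G,B'')$.

We call $\mathrm{Basis}(C,\emptyset)$ and analyse it at one sufficiently small $\eta$, as in Section B.6. In the last case, (F2) gives $v(B'')>v(G\setminus\{c\})\ge v(B)$, so the recursion terminates. Correctness follows by induction.

Call $c$ *extreme* if $v(G\setminus\{c\})<v(G)$, and *enforced* if $v(G\setminus\{c\})<v(B)$. Extreme constraints lie in every basis of $G$, so there are at most $d$ of them. Enforced constraints are extreme, lie in $B$, and remain enforced in both recursive calls.

Suppose at least $d-k$ constraints are enforced. There are at most $k$ other extreme constraints. List them as $c_1,c_2,\dots$ in increasing order of $v(G\setminus\{c_i\})$. The second recursive call occurs only if $c=c_i$ for some $i$, and then $c_1,\dots,c_i$ are also enforced in that call. Each $c_i$ is chosen with probability at most $1/(|G|-d)\le2/|G|$.

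Let $a(g,k)$ be the largest expected number of invocations when $|G|=g$ and at least $d-k$ constraints are enforced. Then $a(2d,k)=1$, and for $g>2d$,

$$a(g,k)\le1+a(g-1,k)+\frac2g\sum_{i=1}^ka(g,k-i).$$

Put $\theta=2\sqrt{(\ln d)/d}$. Then $\theta\ge2/d$, so $2/(\theta g)\le1/2$. Define

$$\phi_{2d}=1,\qquad\phi_g=\frac{1+\phi_{g-1}}{1-2/(\theta g)}.$$

Since $\sum_{i\ge1}(1+\theta)^{-i}=1/\theta$, induction on $g$ and $k$ gives $a(g,k)\le(1+\theta)^k\phi_g$. For $g\le6d^2$,

$$\phi_g\le g\exp\Big(\sum_{i=2d+1}^g\frac4{\theta i}\Big)\le6d^2(3d)^{4/\theta}.$$

Hence $a(g,d)\le6d^2e^{\theta d}(3d)^{4/\theta}=e^{O(\sqrt{d\log d})}$. Each invocation uses Step 1 at most once, and $\mathrm{poly}(d)$ other operations. ∎

### B.8 Proof of Theorem 1

*Correctness.* Every instance generated has the same matrix $M$ and is feasible. Indeed, sampling only removes constraints, (3) leaves them unchanged, and (2) is feasible by Lemma 5.

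The first call has $n\le Db^J$ loss terms. Each call from level $j$ to level $j-1$ has at most $kD=Db^{j-1}$. By Lemmas 5–7 and induction on $j$, both $\mathrm{Core}_j$ and $\mathrm{Solve}_j$ return solutions of their input instances.

Let $w(\eta)$ be the final solution. For every feasible $w$ and all small $\eta$,

$$
F(w(\eta))+\tfrac\eta2\|w(\eta)\|^2\le F(w)+\tfrac\eta2\|w\|^2.\tag{11}
$$

If $w(\eta)$ has a finite limit, then that limit is feasible and minimizes $F$, by (11).

Conversely, suppose minimizers exist, and let $\bar w$ be the one of least norm. Taking $w=\bar w$ in (11) gives $\|w(\eta)\|\le\|\bar w\|$. A bounded rational function has a limit as $\eta\downarrow0$. This limit is a minimizer of norm at most $\|\bar w\|$, so it equals $\bar w$.

*Cost.* Let $A_j$ be the worst-case expected cost of $\mathrm{Core}_j$ on instances with at most $\min\{n,Db^j\}$ loss terms and at most $6d^2$ constraints. Lemma 7 gives $A_0\le e^{O(\sqrt{d\log d})}$.

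For $j\ge1$, each round of the loop either returns or removes at least $b^{j-1}$ loss terms. There are thus at most $Db$ rounds. By Lemma 5, a round uses $b^j\,\mathrm{poly}(d,\log N)$ operations and $O(d^4\log N)$ calls to $\mathrm{Solve}_{j-1}$.

Each of these calls, and the final call, has at most $\min\{n,Db^j\}+6d^2$ constraints. By Lemma 6, its expected cost given the past is at most $\mathrm{poly}(d,\log N)\,(A_{j-1}+b^j)$. So there is $P=(d\log N)^{O(1)}$, independent of $j$ and $J$, such that

$$A_j\le Pb\,(A_{j-1}+b^j).$$

Dividing by $b^j$ gives $A_j/b^j\le P\,(A_{j-1}/b^{j-1}+b)$, and hence

$$A_J\le P^Jb^J(A_0+Jb).$$

We have $b\le2n^{1/J}$, so $b^J\le2^Jn$. Also $J\le2^J$. Thus

$$A_J\le(4P)^J\,n\,(A_0+2n^{1/J}).$$

By Lemma 6, the top call costs $\mathrm{poly}(d,\log N)\,(A_J+m)$ in expectation. This proves (4). ∎

### B.9 Proof of Corollary 2

Put $\beta=\log(d\log N)$. For the stated $J$,

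$$J\beta\le\sqrt{\beta\log N}+\beta,\qquad\frac{\log n}{J}\le\sqrt{\beta\log N}.$$

If $d\le\log N$, then $\beta\le2\log\log N$. Otherwise $\beta\le2\log d$ and $\beta\log N\le2d\log d$. In both cases

$$\sqrt{\beta\log N}+\beta=O\big(\sqrt{d\log d}+\sqrt{\log N\log\log N}\big),$$

so (4) gives (5). Items 1 and 3 follow by substitution.

For item 2, the bound (5) is $O(N^{1+\epsilon/2}E)$ with $E=e^{O(\sqrt{d\log d})}$. If $E\le N^{\epsilon/2}$, this is $O(N^{1+\epsilon})$. Otherwise $N<E^{2/\epsilon}$, and it is $O(E^{2+2/\epsilon})=e^{O(\sqrt{d\log d})}$. ∎
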